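\documentclass[a4paper,11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\V}{\mathbf{V}}
\DeclareMathOperator{\med}{med}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof that the Piecewise Uniform Mechanism\\
is $2/3$-Approximate for Three Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider voters who each propose a division of a budget among $m$ projects,
and truthful mechanisms whose outcome should stay close to the mean proposal.
Caragiannis, Christodoulou and Protopapas proved that, for three projects, the
outcome of their Piecewise Uniform mechanism is within $\ell_1$ distance
$2/3+10^{-5}$ of the mean. Their proof characterizes the worst-case inputs and
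then solves more than a hundred quadratic programs numerically.

We give an elementary proof of about one page, with the exact constant $2/3$.
It rests on a symmetry between the $k$-th lowest and the $k$-th highest phantom
of the mechanism. For any $m$, the argument shows that no project's share
differs from its mean by more than $\frac12(1-\frac1m)$. It also applies to the
Ladder mechanism of Freeman and Schmidt-Kraepelin, and shortens their proof of
the same two bounds for that mechanism.
\end{abstract}

\section{Introduction}\label{sec:intro}

In divisible participatory budgeting, a community decides what share of a fixed
budget each public project receives. Every voter proposes a division, and a
mechanism turns the proposals into a single one. Averaging them is appealing,
because it gives every voter control over an equal part of the money. However,
it rewards exaggeration. If one of two voters proposes $(80\%,20\%)$ and the
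other would like $(60\%,40\%)$, the second gets exactly what she wants by
proposing $(40\%,60\%)$.

Freeman, Pennock, Peters and Wortman Vaughan~\cite{FPPV} introduced the
\emph{moving phantom mechanisms}, which cannot be manipulated by voters who
judge an outcome by its $\ell_1$ distance from their ideal division.
Caragiannis, Christodoulou and Protopapas~\cite{CCP} asked how closely these
mechanisms can follow the average. In their terminology, a mechanism is
\emph{$\alpha$-approximate} if its outcome is always within $\ell_1$ distance
$\alpha$ of the mean proposal. Their main theorem~\cite[Theorem~5]{CCP} says
that, for three projects, a moving phantom mechanism called \emph{Piecewise
Uniform} is $(2/3+\epsilon)$-approximate for some $\epsilon\le10^{-5}$. They
also show that no moving phantom mechanism does better than $2/3$.

The proof of the upper bound is long. It reduces the problem to profiles with
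three types of voters, describes those by a non-linear program, and splits the
program into $108$ quadratic programs, with eight more for outcomes that have a
zero coordinate. The term $\epsilon$ is the tolerance of the solver.

\subsection{Our Contribution}

We prove by hand that the Piecewise Uniform mechanism is $2/3$-approximate for
three projects and any number $n$ of voters (Theorem~\ref{thm:main}). This is
the theorem of~\cite{CCP}, for the same mechanism, with $\epsilon=0$. The proof
of the bound uses no earlier result.

The idea is to compare two projects through \emph{one} set of voters: those who
want more for the first project and less for the second. If there are $k$ such
voters, the first project receives at least the phantom value $y_k$ and the
second at most $y_{n-k}$. The phantoms are unevenly spaced, but the unevenness
is symmetric and drops out of the difference $y_{n-k}-y_k$. This bounds $k$ in
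terms of the two shares alone, and a single sum finishes the proof.

For any number $m$ of projects, the argument bounds the deviation of each
project from its mean by $\frac12(1-\frac1m)$ (Lemma~\ref{lem:project}).

\subsection{Further Related Work}

The closest work is by Freeman and Schmidt-Kraepelin~\cite{FS}, who study the
largest deviation of a single project from its mean, under the name
\emph{project fairness}. They call Piecewise Uniform a promising candidate for
optimal project fairness, but find it difficult to analyze. They design a
different mechanism, the \emph{Ladder}, prove the per-project bound
$\frac12(1-\frac1m)$ for it, and deduce that it is $2/3$-approximate for three
projects. Theirs is the simplest proof known to us that some truthful mechanism
achieves $2/3$. We know of no earlier computer-free proof for Piecewise Uniform.

We take from~\cite{FS} the plan of bounding the overfunding and the underfunding
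of one project separately, and the two closing estimates: $r(1-r)\le1/4$ and a
convexity bound on a sum of squares. The steps in between are different. For
overfunding, they prove a monotonicity lemma and modify the profile twice, which
covers all proportional moving phantom mechanisms; we only need $y_k\le k/n$.
For underfunding, they argue by contradiction in four steps, locating the
highest phantom and then counting the phantoms above each share. This uses the
equal spacing of the Ladder's positive phantoms, which Piecewise Uniform lacks.
The comparison of $y_k$ with $y_{n-k}$ replaces these steps and handles both
mechanisms (Section~\ref{ssec:ladder}).

Phantom values go back to Moulin~\cite{Moulin}. De Berg et al.~\cite{BFSU}
extend the lower bound of~\cite{CCP} to all truthful mechanisms that are
anonymous, neutral and continuous. Cembrano et al.~\cite{CFSU} compare Piecewise
Uniform, the Ladder and other mechanisms by their social welfare.

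\subsection{Roadmap}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} contains the
proof, and Section~\ref{sec:lower} checks that the bound is attained. The
Appendix verifies the known facts that the mechanism is well defined, belongs to
the moving phantom class, and is proportional.

\section{Preliminaries}\label{sec:prelim}

There are $n$ voters and $m\ge2$ projects, indexed by $[n]=\{1,\dots,n\}$ and
$[m]$. A \emph{division} is a vector of $m$ non-negative numbers that sum to
$1$. Voter $i$ proposes a division $\vv_i=(v_{i,1},\dots,v_{i,m})$, and a
\emph{mechanism} $f$ maps the \emph{profile} $\V=(\vv_1,\dots,\vv_n)$ to a
division $f(\V)$. Write $\bar v_j=\frac1n\sum_{i}v_{i,j}$ for the mean proposal
on project $j$. The \emph{$\ell_1$-loss} of $f$ on $\V$ is
\[
  \ell(\V)=\sum_{j\in[m]}\bigl|\bar v_j-f_j(\V)\bigr|,
\]
and $f$ is \emph{$\alpha$-approximate} if $\ell(\V)\le\alpha$ for all $\V$. It
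is \emph{proportional} if $\ell(\V)=0$ whenever every voter puts the whole
budget on one project. It is \emph{truthful} if no voter $i$ can ever bring the
outcome strictly closer to $\vv_i$, in $\ell_1$ distance, by replacing $\vv_i$
with another proposal.

\begin{definition}[Moving phantom mechanisms~\cite{FPPV}]\label{def:phantom}
Fix continuous, weakly increasing functions $y_0\le y_1\le\dots\le y_n$ on
$[0,1]$, the \emph{phantoms}, with $y_k(0)=0$ and $y_k(1)=1$. On a profile $\V$,
the mechanism chooses a time $t$ at which the medians
\begin{equation}\label{eq:median}
  x_j=\med\bigl(v_{1,j},\dots,v_{n,j},\,y_0(t),\dots,y_n(t)\bigr),
  \qquad j\in[m],
\end{equation}
sum to $1$, and returns $\x=(x_1,\dots,x_m)$.
\end{definition}

Each median is weakly increasing in $t$, so all such times give the same
outcome. The next theorem is the reason for studying this class. It plays no
part in bounding the loss.

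\begin{theorem}[\cite{FPPV}]\label{thm:truthful}
All mechanisms given by Definition~\ref{def:phantom} are truthful.
\end{theorem}

When $t$ is fixed, we write $y_k$ for $y_k(t)$. Our bound uses the medians only
through the following standard observation, forms of which appear
in~\cite{CCP,FS}.

\begin{lemma}\label{lem:median}
Let $x_j$ be given by~\eqref{eq:median}, where $y_0\le\dots\le y_n$, and let
$k\in\{0,\dots,n\}$. If at least $k$ voters have $v_{i,j}>x_j$, then
$x_j\ge y_k$. If at least $k$ voters have $v_{i,j}<x_j$, then $x_j\le y_{n-k}$.
\end{lemma}

\begin{proof}
Otherwise, $k$ proposals and the $n+1-k$ phantoms $y_k,\dots,y_n$ (respectively
$y_0,\dots,y_{n-k}$) would be $n+1$ values strictly on one side of the median of
$2n+1$ values.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{The Piecewise Uniform mechanism}\label{ssec:pu}

The Piecewise Uniform mechanism~\cite{CCP} uses the phantoms
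\begin{equation}\label{eq:pu}
  y_k(t)=
  \begin{cases}
    2t\cdot\max\Bigl\{0,\dfrac{2k}{n}-1\Bigr\} & \text{if } 0\le t<\frac12,\\[2ex]
    \dfrac kn-(2-2t)\cdot\dfrac{\min\{k,n-k\}}{n} & \text{if } \frac12\le t\le1.
  \end{cases}
\end{equation}
The second line equals $k(2t-1)/n$ for $k<n/2$ and $k(3-2t)/n-2+2t$ for
$k\ge n/2$, which is how it is written in~\cite{CCP}. These phantoms stop at
$k/n$ rather than at $1$. This is harmless, because the medians always sum to
$1$ at some $t\in[0,1]$; see Appendix~\ref{app:phantom}.

Two properties can be read off the form~\eqref{eq:pu}.

\begin{lemma}\label{lem:mirror}
For every $t\in[0,1]$ and $k\in\{0,\dots,n\}$, the phantoms~\eqref{eq:pu}
satisfy:
\begin{enumerate}
\item[(a)] $y_k\le k/n$;
\item[(b)] if $y_{n-k}>0$, then $y_{n-k}-y_k\le1-2k/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\ge1/2$, the term subtracted in~\eqref{eq:pu} is non-negative, which
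gives~(a). It is the same for $k$ and $n-k$, which gives~(b) with equality. For
$t<1/2$, part~(a) follows from $2k/n-1\le k/n$. If moreover $y_{n-k}>0$, then
$y_{n-k}=2t(1-2k/n)\le1-2k/n$, and~(b) follows since $y_k\ge0$.
\end{proof}

\subsection{Upper bound}\label{ssec:bound}

\paragraph{Overview}
We first bound how far a single project can be above or below its mean. With
three projects, the loss is twice the deviation of one of them, so nothing more
is needed.

\begin{lemma}\label{lem:project}
For any $m\ge2$ and any profile, the outcome $\x$ of the Piecewise Uniform
mechanism satisfies
\[
  -\frac14\;\le\;\bar v_j-x_j\;\le\;\frac12\Bigl(1-\frac1m\Bigr)
  \qquad\text{for all } j\in[m].
\]
\end{lemma}

\begin{proof}
Fix a time $t$ at which the medians sum to $1$. By symmetry, it suffices to
treat project $1$.

\emph{Overfunding.} Let $k$ be the number of voters with $v_{i,1}<x_1$. Each of
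them falls short of $x_1$ by at most $x_1$, and $x_1\le y_{n-k}\le1-k/n$ by
Lemmas~\ref{lem:median} and~\ref{lem:mirror}(a). Hence
\[
  x_1-\bar v_1\le\frac kn\,x_1\le\frac kn\Bigl(1-\frac kn\Bigr)\le\frac14.
\]

\emph{Underfunding.} Let $S$ be the set of voters with $v_{i,1}>x_1$. For
$j\ne1$, let $k_j$ be the number of voters in $S$ with $v_{i,j}<x_j$. Since
$\vv_i$ and $\x$ both sum to $1$,
\begin{equation}\label{eq:charge}
  \bar v_1-x_1
  \le\frac1n\sum_{i\in S}(v_{i,1}-x_1)
  =\frac1n\sum_{j\ne1}\sum_{i\in S}(x_j-v_{i,j})
  \le\sum_{j\ne1}\frac{k_j}{n}\,x_j .
\end{equation}
The $k_j$ voters counted for project $j$ are above $x_1$ on project $1$ and
below $x_j$ on project $j$. So Lemma~\ref{lem:median} gives both
$x_1\ge y_{k_j}$ and $x_j\le y_{n-k_j}$. If $x_j>0$, then $y_{n-k_j}>0$, and
Lemma~\ref{lem:mirror}(b) yields
\[
  x_j-x_1\le y_{n-k_j}-y_{k_j}\le1-\frac{2k_j}{n},
  \qquad\text{that is,}\qquad
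  \frac{2k_j}{n}\le1+x_1-x_j .
\]
We substitute this into~\eqref{eq:charge}, where the terms with $x_j=0$ vanish:
\[
  2(\bar v_1-x_1)
  \le\sum_{j\ne1}(1+x_1-x_j)\,x_j
  =(1+x_1)(1-x_1)-\sum_{j\ne1}x_j^2
  =1-\sum_{j\in[m]}x_j^2
  \le1-\frac1m .
\]
The last step is the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:main}
For three projects and any number of voters, the Piecewise Uniform mechanism is
$2/3$-approximate.
\end{theorem}

\begin{proof}
The three numbers $\bar v_j-x_j$ sum to zero, so the largest of their absolute
values equals the sum of the other two. By Lemma~\ref{lem:project},
\[
  \ell(\V)=2\max_{j\in[3]}|\bar v_j-x_j|
  \le2\max\Bigl\{\frac14,\frac13\Bigr\}=\frac23 . \qedhere
\]
\end{proof}

\subsection{The Ladder mechanism}\label{ssec:ladder}

Section~\ref{ssec:bound} uses formula~\eqref{eq:pu} only through
Lemma~\ref{lem:mirror}. Therefore Lemma~\ref{lem:project} and
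Theorem~\ref{thm:main} hold for every moving phantom mechanism that satisfies
(a) and~(b) at the time it chooses. The Ladder mechanism~\cite{FS} is an
example. Listed in increasing order, its phantoms are
$y_k=\max\{0,\,t-1+k/n\}$, so~(a) is clear. If $y_{n-k}>0$, then
$y_{n-k}-y_k\le(t-k/n)-(t-1+k/n)=1-2k/n$, which is~(b). This recovers the
underfunding bound of~\cite[Theorem~8]{FS} and their $2/3$-approximation for
three projects.

\section{Lower Bound}\label{sec:lower}

The constant in Theorem~\ref{thm:main} is attained for every even $n$, on the
profile of~\cite[Theorem~7]{CCP}. There, half of the voters propose
$(1,0,\dots,0)$ and the others propose $(1/m,\dots,1/m)$. At $t=1/2+1/m$,
formula~\eqref{eq:pu} gives $y_{n/2}=1/m$. On each project, $n/2$ proposals
equal $1/m$. Together with $y_0,\dots,y_{n/2}$ they form $n+1$ values that are
at most $1/m$, and together with $y_{n/2},\dots,y_n$ they form $n+1$ values that
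are at least $1/m$. So every median is $1/m$, and
\[
  \bar v_1-x_1=\frac12\Bigl(1-\frac1m\Bigr),\qquad \ell(\V)=1-\frac1m .
\]
It is shown in~\cite{CCP} that every moving phantom mechanism returns this
outcome on this profile. Hence, for even $n$, Piecewise Uniform is exactly
optimal in that class, both for the $\ell_1$-loss with three projects and for
project fairness with any number of projects. The latter confirms the suggestion
made in~\cite{FS}.

\section{Discussion}

Piecewise Uniform and the Ladder move their phantoms quite differently, yet they
achieve $2/3$ for the same reason: no phantom passes its uniform position $k/n$,
and the mirrored pairs $y_k,y_{n-k}$ obey Lemma~\ref{lem:mirror}(b). The
assumption $m=3$ enters only in the last step, where the loss is expressed by a
single project. With four or more projects, two can be underfunded while two
others are overfunded, and our argument does not determine the worst-case
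$\ell_1$-loss. For Piecewise Uniform, that loss is known to tend to $2$ as $m$
grows~\cite{CCP}.

\appendix

\section{Basic Properties of the Piecewise Uniform Mechanism}\label{app:phantom}

The facts below are known~\cite{CCP,FPPV}. We prove them to keep the paper
self-contained.

\paragraph{The phantoms}
The two lines of~\eqref{eq:pu} agree at $t=1/2$, since
$k-\min\{k,n-k\}=\max\{0,2k-n\}$. So each $y_k$ is continuous and weakly
increasing in $t$, with $y_k(0)=0$. The phantoms are also weakly increasing in
$k$. This is clear in the first line. In the second, it holds because
$0\le2-2t\le1$ and $\min\{k,n-k\}$ changes by at most $1$ when $k$ grows by $1$.

\paragraph{The outcome exists}
At $t=0$ all medians are $0$. At $t=1$ we have $y_k=k/n$, and we claim that the
medians $x_j$ sum to at least $1$. If not, every voter $i$ has $v_{i,j}>x_j$ for
some $j$, so the numbers $a_j=|\{i:v_{i,j}>x_j\}|$ sum to at least $n$.
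Lemma~\ref{lem:median} then gives $\sum_jx_j\ge\sum_ja_j/n\ge1$, a
contradiction. By continuity, the medians sum to exactly $1$ at some
$t\in[0,1]$.

\paragraph{Truthfulness}
Define $\tilde y_k(s)=y_k(2s)$ for $s\le1/2$ and
$\tilde y_k(s)=(2s-1)+(2-2s)k/n$ for $s\ge1/2$. These functions meet all the
conditions of Definition~\ref{def:phantom}. By the previous paragraph, their
medians sum to $1$ at some $s\le1/2$, so they define the same mechanism
as~\eqref{eq:pu}. It is therefore truthful by Theorem~\ref{thm:truthful}.

\paragraph{Proportionality}
Suppose that every voter puts the whole budget on one project, and that $n_j$
voters choose project $j$. At $t=1$, the $n-n_j$ zero proposals and
$y_0,\dots,y_{n_j}$ are $n+1$ values at most $n_j/n$. The $n_j$ unit proposals
and $y_{n_j},\dots,y_n$ are $n+1$ values at least $n_j/n$. So the medians are
$n_j/n=\bar v_j$. They sum to $1$, and hence form the outcome.

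\end{document}
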